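\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed,float,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oin}{\mathcal{O}_{\mathsf{in}}}
\newcommand{\Oro}{\mathcal{O}_{\mathsf{ro}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lock}{\Pi_{\mathsf{lock}}}
\newcommand{\single}{\Pi_{\mathsf{single}}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\Ymax}{Y_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Price of Decentralizing FruitChains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FruitChain lowers the variance of mining rewards and was expected to make pools unnecessary. Stouka and Zacharias showed that it still admits a single pool, whose leader alone pays the cost $C$ of validating transactions and building the puzzle instance. They asked for a puzzle that discourages such pools in a fair protocol, and noted that non-outsourceable puzzles seem incompatible with FruitChain.

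We answer this question in an oracle model with an ideal ledger, risk-neutral miners who discount the future, and escrow that earns no interest. The deciding quantity is $\lambda$, the interest that a miner forgoes per round while waiting for its rewards. We give a variant of FruitChain whose instance and mining oracles both require a secret key. Rewards are locked, and anyone who knows the key can seize a fixed share of them. Suppose that the lock reduces the value of a reward by a fraction $\Delta\le 1/4$, and that $(1-2\Delta)\lambda\ge 2C$ for every miner. Then in \emph{every} Nash equilibrium, under arbitrary side payments and escrow contracts, miners who do not validate use at most an $8\Delta$ fraction of the hashing power in the long run.

Conversely, consider any protocol that takes no deposits, pays no more than work is worth, and pays independent bounded rewards. If one node can serve all miners at cost $C$ and $\lambda<C$, then a single pool of $n$ equal miners is a Nash equilibrium up to an error $e^{-\Omega(n)}$, whatever the puzzle. For large $n$, our variant excludes such a pool once $(1-4\Delta)\lambda>C$. The threshold $\lambda=C$ is therefore tight up to the factor $1-4\Delta$.
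\end{abstract}

\section{Introduction}\label{sec:intro}

A Proof-of-Work (PoW) blockchain is meant to be checked by many independent miners. In practice, most miners join pools and hash whatever the pool leader sends them. The usual explanation is the variance of the rewards. The FruitChain protocol of Pass and Shi~\cite{fruit} addresses it with the 2-for-1 technique of~\cite{backbone}: a hash query may yield a block or a much easier \emph{fruit}, and rewards are paid for fruits. The protocol is \emph{fair}, in the sense that honest miners obtain close to their proportional share of the fruits.

Stouka and Zacharias~\cite{SZ} studied a second reason for pooling. Before hashing, a miner must select a chain, collect fruits and validate transactions. A pool pays for this once, and they showed that a pool of all the miners is an equilibrium of FruitChain. They considered non-outsourceable puzzles~\cite{MKKS} as a remedy, but observed that a fruit already lets a member prove its work to the leader. They left open the design of a puzzle that discourages pools and can be used in a fair protocol.

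A solution faces further obstacles. Pools can answer the threat of theft with collateral~\cite{CS}, or with the threat of ending a profitable relationship. A leader can also leave the rewards to the members and merely sell them instances. Defeating one set of pool rules therefore says little. What is needed is a statement about all equilibria.\\[2pt]
\indent\emph{Our results.}
As in~\cite{SZ}, procedures are oracles with costs. We treat the ledger as ideal. Parties are risk neutral and have a common discount factor, and coins in escrow earn no interest. One payment of $C$ builds the instances of any number of miners for one round. Let $\lambda_i$ be the value that miner $i$ loses per round because the protocol pays it late.
\begin{enumerate}
\item We define a variant $\lock$ of FruitChain. Building an instance and hashing on it both require a secret key. Rewards stay locked for $L$ rounds, during which anyone who knows the key can seize them at a discount. The protocol keeps 2-for-1 mining, and an honest miner receives its FruitChain income $L$ rounds later.

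\item We bound delegation in every exact or approximate Nash equilibrium of $\lock$ (Theorem~\ref{th:lock}). The parties may communicate freely, pay each other, and use any trusted contract with private state. Let the lock reduce the value of a reward by the fraction $\Delta\le1/4$, and let $(1-2\Delta)\lambda_i\ge 2C$ for all miners. Then, in an exact equilibrium, the expected share of the hashing power that is used without validation in the first $N$ rounds is $O(\Delta+L/N)$.

\item We show that the delay is necessary (Theorem~\ref{th:pool}). Consider any protocol that takes no deposits and pays no more than work is worth (Definition~\ref{def:sound}). If the members' average $\lambda_i$ is below $C$, by a margin that covers the fluctuation of their income, then a single pool is an approximate Nash equilibrium. The pool needs no contract and makes no use of the structure of the puzzle. For independent rewards, the required margin shrinks with the size of a reward.

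\item For many equal miners with independent bounded rewards, the two thresholds agree up to the factor $1-4\Delta$ (Corollary~\ref{cor:threshold}).
\end{enumerate}
The keyed oracles of $\lock$ are idealizations, and we do not construct them from standard assumptions. Section~\ref{sec:discussion} discusses what an implementation would need.\\[2pt]
\indent\emph{Other related work.}
Deterring the sharing of a key by making it valuable goes back to Dwork, Lotspiech and Naor~\cite{DLN}. Eyal and Sirer~\cite{ES} and Miller et al.~\cite{MKKS} apply this idea to hashing. Proofs of custody~\cite{Feist} tie validation to a secret of the validator. Our protocol combines these ideas with a lock, and our contribution is to determine when such a combination works. Chepurnoy and Saxena~\cite{CS} bypass non-outsourceable puzzles with collateral, and Kelkar et al.~\cite{Omerta} show that contracts let colluders punish whistleblowers. Theorem~\ref{th:lock} allows such contracts and charges them only the interest on the coins they hold.

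The centralization results of~\cite{Kwon,CPR,RSS,EVP} concern reward rules or particular pools, and do not consider rewards that key holders can seize. Zhang and Bojja Venkatakrishnan~\cite{ZV} promote decentralization in proof of stake by rewarding collaboration with diverse partners. Lin et al.~\cite{Lin} compute the penalties that deter a coalition from selling a reusable key.

Our proofs use several ideas from economics. The comparison between a stream of future gains and a one-time temptation is due to Klein and Leffler~\cite{KL}, and Budish~\cite{Budish} makes a similar comparison for blockchains. Summing the parties' incentive constraints is standard for relational contracts~\cite{Levin}. The pool of Theorem~\ref{th:pool} combines statistical review~\cite{Radner} with money burning~\cite{MacLeod}.

\section{Framework}\label{sec:framework}

We adapt the oracle framework of~\cite{EVP,SZ} so that it can express the cost of waiting and the enforcement of agreements.

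\subsection{Notation}

The parties are $P_1,\dots,P_n$, the rounds are $t=0,1,2,\dots$, and $\beta\in(0,1)$ is the discount factor. A coin paid in round $t'\ge t$ has \emph{value} $\beta^{t'-t}$ in round $t$. We set $\beta^\infty=0$.

\subsection{Protocol Execution Model}\label{sec:model}

The ledger is ideal. It records every valid message in the round in which it is sent, and everyone sees the same ledger. Miners other than $P_1,\dots,P_n$, if there are any, follow the protocol and take no part in side agreements. The protocol makes its payments at the start of each round.

Party $P_i$ can make $q_i\ge0$ mining queries per round, at cost $C_{\mathsf{ro}}$ each. We write $c_i=q_iC_{\mathsf{ro}}$. Parties with $q_i=0$ model pool operators, lenders and insurers.

We merge the longest chain, fruit set and transaction oracles of~\cite{SZ} into one \emph{instance oracle} $\Oin$, whose functionality is chosen by the protocol. A party that pays $C>0$ may query $\Oin$ any number of times during the rest of that round. We then say that it \emph{validates}. The answers do not depend on who asks. Thus $C$ is the cost of running a node, and serving one more miner is free. In particular, a protocol gains nothing by demanding a separate instance for each key or each range of nonces.

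Within a round, the parties may exchange any number of private or public messages at no cost. They may also pay each other and burn coins, publicly if they wish. Their wealth is unlimited, but every payment is voluntary.

Finally, the parties may use a \emph{contract} $\F$. This is an arbitrary trusted, randomized, interactive machine with private state. It can exchange messages with the parties and the ledger, receive coins, and pay or burn the coins that it holds. It starts with no coins, its balance earns no interest, and it cannot query the oracles. Hence every oracle query is made, and seen, by some party.

\subsection{Equilibria and Withheld Interest}

Let $\pi_{i,t}$ be the net cash flow of $P_i$ in round $t$, including oracle costs. The utility of $P_i$ is $\E\sum_t\beta^t\pi_{i,t}$.

\begin{definition}
A strategy profile with $\E\sum_t\beta^t|\pi_{i,t}|<\infty$ for all $i$ is an \emph{$\epsilon$-equilibrium} if no party can gain more than $\epsilon$ by changing its own strategy. An \emph{equilibrium} is a $0$-equilibrium.
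\end{definition}

The equilibrium notion of~\cite{EVP,SZ} lets coalitions maximize their joint utility, which presumes that their members trust each other. Our question is whether such trust can be sustained, so we consider individual deviations. A group that already has full trust is one party with a large $q_i$.

Suppose that all parties run a protocol $\Pi$ on their own. In this \emph{honest execution}, $P_i$ pays $c_i+C$ per round and receives an income $Y_{i,t}$ in round $t$. Define
\[
\mu_i=\sup_t\E Y_{i,t},\qquad v_i=(1-\beta)\sum_{t\ge0}\beta^t\,\E Y_{i,t},\qquad u_i=\max\{0,\,v_i-c_i-C\}.
\]
Here $\mu_i$ is the nominal income per round, $v_i$ is its value, and $u_i$ is the profit per round from the better of mining alone and staying idle.

\begin{definition}
The \emph{withheld interest} of $P_i$ is $\lambda_i=\mu_i-v_i$.
\end{definition}

\section{The Locked FruitChain Protocol}\label{sec:lock}

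\subsection{Overview}

In $\lock$, a party that hashes without validating must use a key that some validator also knows. Either of the two can take the rewards locked under that key, which amount to about $L\mu_i$. To keep both from doing so, the pool must promise each of them about that much, although the rewards exist only once. The second promise has to be backed by collateral or by future savings. Either way it uses up about $(1-\beta)L\mu_i\approx\lambda_i$ per round, while delegation saves $C$.

A seizure destroys part of the reward. Otherwise a pool would seize its own rewards immediately and put them out of its members' reach.

\subsection{The Protocol in Our Framework}

As in FruitChain, $p_f$ and $p_b$ are the fruit and block probabilities, and $R_f$ is the reward for a fruit. The new parameters are the lock length $L\ge1$ and the seizure rate $\varphi$. Throughout the paper,
\begin{equation}\label{eq:param}
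\Delta:=1-\beta^L\le\tfrac14,\qquad \varphi:=1-2\Delta .
\end{equation}
Keys and tags are ideal strings that cannot be guessed. Anyone can create a fresh key. The oracles are as follows.
\begin{enumerate}
\item The \emph{instance oracle} $\Oin$ receives a key $\sk$ and a payee, which may be a party or the contract. It returns the FruitChain instance of the current round for this payee, and a tag that is valid only for this instance, this key and this round.
\item The \emph{mining oracle} $\Oro$ receives a key, an instance, a tag and a nonce. The query is \emph{live} if the tag is valid and the query has not been made before. A live query returns a fresh random hash. Its suffix makes it a fruit with probability $p_f$, and its prefix makes it a block with probability $p_b$. Other queries produce nothing new. Fruits and blocks can be verified publicly and do not reveal the key.
\end{enumerate}
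\indent\emph{Assignment of rewards.}
A fruit counts only if it is published in the round $t$ in which it is found. It is then \emph{locked}, and its \emph{age} in round $t+j$ is $j$. Blocks carry no reward. Figure~\ref{fig:lock} gives the rules of the ledger and the honest strategy.

\begin{figure}[H]
\begin{mdframed}
\underline{\emph{The protocol $\lock$, round $t$.}}
\begin{enumerate}
\item \emph{Seizure.} The parties and the contract simultaneously submit lists of keys. Every locked fruit whose key is submitted is cancelled. For each such fruit, $\varphi R_f$ coins are paid at once, divided equally among those who submitted its key. An honest party submits nothing.
\item \emph{Release.} Every remaining fruit of age $L$ is unlocked and pays $R_f$ to its payee.
\item \emph{Mining.} An honest $P_i$ creates a fresh key, pays $C$, and queries $\Oin$ with itself as payee. It makes $q_i$ live queries and publishes the fruits and blocks that it finds.
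\end{enumerate}
All other messages and payments take place during step 3.
\end{mdframed}
\caption{The locked FruitChain protocol.}\label{fig:lock}
\end{figure}

For this protocol, $\mu_i=q_ip_fR_f$, $v_i=\beta^L\mu_i$ and $\lambda_i=\Delta\mu_i$. Since $\varphi\le\beta^L$, a fruit is worth at most $\beta^LR_f$ in the round in which it is found, whether it is later seized or released.

\begin{definition}
A live query is \emph{delegated} if the party that makes it has not paid for $\Oin$ earlier in the same round. Let $y_{i,t}$ be the expected number of delegated queries of $P_i$ in round $t$, divided by $q_i$, with $y_{i,t}=0$ if $q_i=0$. The \emph{delegation rate} of $P_i$ over $N$ rounds is $f_i(N)=\frac1N\sum_{t<N}y_{i,t}$.
\end{definition}

In a pool like that of~\cite{SZ}, every miner other than the leader has delegation rate $1$.

\section{The Single Pool Protocol}\label{sec:single}

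We now describe a pool for an arbitrary protocol $\Pi$. The leader is $P_1$, the set of members is $M=\{2,\dots,n\}$, and $k=n-1\ge1$. A subscript $M$ denotes a sum over the members. We write $Y_t$ for the members' total income from the protocol in round $t$, and $m_t$ for its mean in the honest execution.

\subsection{Sound Protocols}

In a \emph{delegated execution}, each member runs $\Pi$, except that it sends its queries for $\Oin$ to the leader and uses the leader's replies. The leader runs $\Pi$ and relays these queries. This continues until a stopping round $\tau\le\infty$, which is determined after the payments of the protocol in that round and before any query is relayed. From round $\tau$ on, nothing is relayed, and the members restart $\Pi$ with fresh randomness and validate for themselves. If nobody deviates, the incomes up to round $\tau$ are those of the honest execution.

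The \emph{profit} of a party is its expected discounted income from the protocol, minus its expected discounted oracle costs.

\begin{definition}\label{def:sound}
A protocol is \emph{sound} if incomes are always non-negative, $v_i\ge c_i+C$ for all $i$, and the following hold in every delegated execution with a single deviating party.
\begin{enumerate}
\item[(S1)] If a member $P_i$ deviates, its profit is at most $\frac{u_i}{1-\beta}+C\,\E\sum_{t<\tau}\beta^t$.
\item[(S2)] If the leader deviates, its profit plus $\E\sum_{t\le\tau}\beta^tY_t$ is at most $\frac{u_1}{1-\beta}+v_M\,\E\sum_{t<\tau}\beta^t$.
\end{enumerate}
\end{definition}

Non-negative incomes mean that the protocol takes no deposits. For $\tau=0$, the conditions imply that honest mining is an equilibrium. In general, (S1) says that a round of free service is worth at most $C$. Condition (S2) says that the leader's gain comes out of what the members' work has earned. The leader may learn all the members' secrets and steal without leaving any evidence, but the protocol does not create extra value when it does so.

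\begin{remark}\label{rem:sound}
The protocol $\lock$ is sound whenever $v_i\ge c_i+C$ for all $i$. A deviating member learns no key of another party, so it earns only from its own live queries. In a round $t\ge\tau$ it has none unless it pays $C$. This gives (S1). Every coin counted in (S2) comes from a fruit of the leader, or from a fruit that a member found before round $\tau$. The leader's own queries yield a profit of at most $u_1$ per round, and the members' queries are worth at most $v_M$ per round.
\end{remark}

\subsection{Protocol Description}

The members keep their own rewards and pay the leader a fixed fee $\gamma$. A public score $D_t$ compares their income with its mean. The leader burns coins at a rate that rises when the score falls. The rate is chosen so that a missing coin costs the leader exactly one coin of value. The members' payments do not depend on the score, so misreporting their income earns them nothing. Figure~\ref{fig:single} gives the details.

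\begin{figure}[H]
\begin{mdframed}
\underline{\emph{The protocol $\single(d,\gamma)$.}}\\[3pt]
Set $D_{-1}=0$. In each round $t$, until the pool is dissolved:
\begin{enumerate}
\item Each member publicly announces its income. With $Y_t$ the announced total, set
\begin{equation}\label{eq:score}
D_t=\beta D_{t-1}+Y_t-m_t .
\end{equation}
If an announcement is missing or $|D_t|>d$, dissolve the pool.
\item The leader publicly burns $b_t=(1-\beta^2)(d-D_t)$ coins. If it does not, dissolve the pool.
\item Each member publicly pays $\gamma$ to the leader. If one does not, dissolve the pool.
\item The parties carry out one round of the delegated execution.
\end{enumerate}
The round of dissolution is $\tau$. From then on, every party mines alone.
\end{mdframed}
\caption{The single pool for an arbitrary protocol $\Pi$.}\label{fig:single}
\end{figure}

\section{The Equilibria of $\lock$}\label{sec:main}

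This section contains our main result. Part (b) says that, on average, delegated work cannot carry much more withheld interest than it saves in validation costs. It has two error terms. The term $2\Delta\Lambda$ arises because a seizure is lossy, so a small part of every locked reward can serve as collateral. The other term accounts for the end of the period and for the slack $\epsilon$.

\begin{theorem}\label{th:lock}
Consider $\lock$ with parameters~\eqref{eq:param} in the model of Section~\ref{sec:model}, with any contract $\F$. Let $\Lambda=\sum_i\lambda_i>0$.
\begin{enumerate}
\item[(a)] It is an equilibrium for the parties with $v_i\ge c_i+C$ to mine honestly and for the others to stay idle.
\item[(b)] In every $\epsilon$-equilibrium and for every $N\ge1$,
\[
\sum_{i}f_i(N)\,(\varphi\lambda_i-C)\le 2\Delta\Lambda+\frac1N\Big(L(\Lambda+nC)+\frac{nC}{1-\beta}+n\epsilon\beta^{-N-L}\Big).
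\]
\item[(c)] If $\varphi\lambda_i\ge2C$ whenever $q_i>0$, then in every equilibrium and for every $N\ge1$,
\[
\frac{\sum_iq_if_i(N)}{\sum_iq_i}\le\frac{4\Delta+7L/N}{1-2\Delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), a deviating party receives no keys, tags or coins from the other parties. It earns only from its own fruits, and it has live queries only in rounds in which it pays $C$. A fruit is worth at most $\beta^LR_f$, and passing coins through $\F$ can only delay them. So its utility is at most $u_i/(1-\beta)$, which the prescribed strategy attains.

For (b) and (c), fix an $\epsilon$-equilibrium and let $u=\sum_iu_i$. We define the following random variables in its execution.
\begin{itemize}
\item $K_s\ge0$ is the balance of $\F$ at the start of round $s$.
\item $B_s$ is the sum of $\beta^{L-j}R_f$ over the fruits that are locked at the start of round $s$, where $j\in\{1,\dots,L\}$ is the age of the fruit.
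\item $Q_s$ is $\beta^LR_f$ times the number of fruits found in round $s$, minus all oracle costs of that round.
\item $Z_s\ge0$ is the value destroyed in round $s$. A fruit seized at age $j$ contributes $(\beta^{L-j}-\varphi)R_f$. A fruit that is found and not published contributes $\beta^LR_f$.
\item $G_{i,s}$ is $\varphi R_f$ times the number of fruits that are locked at the start of round $s$, are not seized in round $s$, and have a key that $P_i$ has used in an oracle query before round $s$. Let $G_s=\sum_iG_{i,s}$.
\end{itemize}
Only fruits found by $P_1,\dots,P_n$ are counted. We also define the numbers
\[
V_s=\sum_i\E\sum_{t\ge s}\beta^{t-s}\pi_{i,t},\qquad
W_s=V_s-\frac{u}{1-\beta}-\E[B_s+K_s],\qquad
\sigma_s=C\sum_iy_{i,s}.
\]
Thus $W_s$ is what the parties expect to gain from cooperation from round $s$ on, beyond the assets that already exist. First, we bound the gain that is created in one round.

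\begin{claim}\label{cl:saving}
$\E Q_s-u\le\sigma_s$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:saving}.}
Let $xq_i$ be the random number of live queries of $P_i$ in round $s$, with $x\in[0,1]$ and $x=0$ if $q_i=0$. Each is a fruit with probability $p_f$, conditionally on everything that precedes it. So $P_i$ contributes at most $\E[x(v_i-c_i)-C\cdot\mathbf 1\{P_i\text{ validates}\}]$ to $\E Q_s$. Now $x(v_i-c_i)\le x(u_i+C)\le u_i+xC$. If $P_i$ validates, the expression inside the expectation is therefore at most $u_i$. If it does not, all its live queries are delegated. Hence its contribution is at most $u_i+Cy_{i,s}$.\hfill$\dashv$

\begin{claim}\label{cl:account}
For every $s\ge0$,
\begin{equation}\label{eq:account}
W_s-\beta W_{s+1}\le\sigma_s-\E Z_s-(1-\beta)\E K_{s+1}.
\end{equation}
Consequently, $W_s\le\sum_{j\ge0}\beta^j\sigma_{s+j}$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:account}.}
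We obtain $\beta B_{s+1}$ from $B_s$ by removing the fruits that are released or seized in round $s$, and adding $\beta^LR_f$ for each fruit published in round $s$. So the coins paid by the protocol in round $s$, minus the oracle costs, equal $B_s-\beta B_{s+1}+Q_s-Z_s$. Side payments create no coins, and therefore
\[
\sum_i\pi_{i,s}+K_{s+1}-K_s\le B_s-\beta B_{s+1}+Q_s-Z_s .
\]
By the definition of $W_s$,
\[
W_s-\beta W_{s+1}=\E\sum_i\pi_{i,s}-u-\E[B_s-\beta B_{s+1}]-\E[K_s-\beta K_{s+1}].
\]
These two relations and Claim~\ref{cl:saving} give~\eqref{eq:account}. Iterating it gives $W_s\le\sum_{j<J}\beta^j\sigma_{s+j}+\beta^JW_{s+J}$. Finally, $W_{s+J}\le V_{s+J}$, and $\beta^JV_{s+J}\to0$ because the utilities converge absolutely.\hfill$\dashv$

\medskip
The next claim is the only place where we use the equilibrium property.

\begin{claim}\label{cl:exit}
For every $s\ge0$, it holds that $W_s+\E K_s\ge\E[G_s-B_s]-n\epsilon\beta^{-s}$. In particular, $W_0\ge-n\epsilon$.
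\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:exit}.}
Let $P_i$ deviate as follows. It plays its equilibrium strategy before round $s$. In the seizure step of round $s$, it submits every key that it has used in a query. Afterwards it makes no side payments and ignores everyone else. It mines honestly with fresh keys if $u_i>0$, and stays idle otherwise.

Run this execution and the original one with the same randomness. They agree before round $s$. The lists are submitted simultaneously, so the other parties and $\F$ submit the same lists in round $s$ in both. Hence $P_i$ is the only one to submit the keys of the fruits counted in $G_{i,s}$, and it receives at least $G_{i,s}$. Nobody can seize its later fruits or force it to pay. Since it gains at most $\epsilon$,
\[
\beta^s\,\E\sum_{t\ge s}\beta^{t-s}\pi_{i,t}\ge\beta^s\Big(\E G_{i,s}+\frac{u_i}{1-\beta}\Big)-\epsilon .
\]
Summing over $i$ and dividing by $\beta^s$ proves the inequality. For $s=0$, we have $K_0=B_0=G_0=0$.\hfill$\dashv$

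\medskip
We now subtract $(1-\beta)W_{s+1}$ from both sides of~\eqref{eq:account}. Collateral and future gains then appear on the right only through the sum $W_{s+1}+\E K_{s+1}$, which Claim~\ref{cl:exit} bounds from below. This eliminates the contract:
\[
W_s-W_{s+1}\le\sigma_s-\E\big[Z_s+(1-\beta)(G_{s+1}-B_{s+1})\big]+(1-\beta)n\epsilon\beta^{-s-1}.
\]
Let $H=N+L$ and sum over $s<H$. Since $W_0\ge-n\epsilon$ and $(1-\beta)\sum_{s<H}\beta^{-s-1}=\beta^{-H}-1$, we get
\begin{equation}\label{eq:telescope}
X:=\E\sum_{s<H}\big[Z_s+(1-\beta)(G_{s+1}-B_{s+1})\big]\le\sum_{s<H}\sigma_s+W_H+n\epsilon\beta^{-H}.
\end{equation}
It remains to bound $X$ from below. Let $T(N)=\sum_{t<N}\sum_i\varphi\lambda_iy_{i,t}$.

\begin{claim}\label{cl:charge}
$X\ge T(N)-2\Delta\Lambda N-L\Lambda$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:charge}.}
The sum that defines $X$ splits into one term for each fruit found before round $H$. We call this term, divided by $R_f$, the \emph{charge} of the fruit. We use
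\[
(1-\beta)\sum_{a=1}^{j}\beta^{L-a}=\beta^{L-j}-\beta^L\qquad\text{and}\qquad(1-\beta)L\ge\Delta .
\]
Consider a fruit found in a round $t<N$. Its whole lifetime lies before round $H$. Let $h\ge1$ be the number of parties that used its key in a query in round $t$. There are three cases.

\textbf{Case 1:} The fruit is not published. Its charge is $\beta^L=1-\Delta\ge\Delta$.

\textbf{Case 2:} The fruit is seized at age $j$. Its contributions to the variables $G_s$ are non-negative, so its charge is at least
\[
(\beta^{L-j}-\varphi)-(\beta^{L-j}-\beta^L)=\beta^L-\varphi=\Delta .
\]

\textbf{Case 3:} The fruit is released. It is counted in $G_{i,s}$ for at least $h$ parties in each of $L$ rounds. Its charge is at least
\[
(1-\beta)Lh\varphi-(1-\beta^L)\ge\Delta(h\varphi-1).
\]

If the fruit comes from a delegated query, its tag was obtained by another party, which gave the same key to $\Oin$. Then $h\ge2$, and in all three cases the charge is at least $\Delta(2\varphi-1)=\Delta(1-4\Delta)$. Any other fruit has charge at least $\Delta(\varphi-1)=-2\Delta^2$.

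In round $t$, the expected number of fruits from the delegated queries of $P_i$ is $p_fq_iy_{i,t}$. From its other queries it is at most $p_fq_i(1-y_{i,t})$. As $\lambda_i=\Delta q_ip_fR_f$, these fruits together contribute to $X$ at least
\[
\lambda_i\big((1-4\Delta)y_{i,t}-2\Delta(1-y_{i,t})\big)=\varphi\lambda_iy_{i,t}-2\Delta\lambda_i .
\]
Summing over $i$ and $t<N$ gives $T(N)-2\Delta\Lambda N$.

For a fruit found in one of the rounds $N,\dots,H-1$, the only negative contributions are those to the variables $B_s$, so its charge is at least $-\Delta$. These $L$ rounds contribute at least $-L\Lambda$.\hfill$\dashv$

\medskip
Write $S(N)=\sum_{s<N}\sigma_s$. Inequality~\eqref{eq:telescope} and Claims~\ref{cl:account} and~\ref{cl:charge} give
\begin{equation}\label{eq:master}
T(N)\le2\Delta\Lambda N+L\Lambda+S(H)+\sum_{j\ge0}\beta^j\sigma_{H+j}+n\epsilon\beta^{-H}.
\end{equation}
Since $\sigma_s\le nC$, we have $S(H)\le S(N)+LnC$, and the series is at most $nC/(1-\beta)$. Moreover, $T(N)-S(N)=N\sum_if_i(N)(\varphi\lambda_i-C)$. This proves (b).

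For (c), let $\epsilon=0$. The hypothesis gives $S(N)\le T(N)/2$ for all $N$. Put
\[
\alpha=4\Delta\Lambda,\qquad \Gamma=\sup_{N\ge1}\big(T(N)-\alpha N\big).
\]
By (b), $T(N)/2\le T(N)-S(N)\le\alpha N/2+O(1)$, where the last term does not depend on $N$. So $\Gamma$ is finite. Summation by parts gives
\[
S(H)+\sum_{j\ge0}\beta^j\sigma_{H+j}=(1-\beta)\sum_{j\ge0}\beta^jS(H+j+1)\le\frac12\Big(\Gamma+\alpha H+\frac{\alpha}{1-\beta}\Big).
\]
We insert this in~\eqref{eq:master}, subtract $\alpha N$, and take the supremum over $N$:
\[
\Gamma\le L\Lambda+\frac\Gamma2+\frac\alpha2\Big(L+\frac1{1-\beta}\Big).
\]
Since $\alpha\le\Lambda$ and $\alpha/(1-\beta)\le4L\Lambda$, it follows that $\Gamma\le7L\Lambda$. Finally, $\lambda_i$ is proportional to $q_i$, so the left side of (c) equals $T(N)/(\varphi\Lambda N)$. This is at most $(4\Delta+7L/N)/\varphi$.
\end{proof}

\begin{remark}
The proof places no limit on what the parties know about each other's work, and it does not need a thief to be anonymous. This is why it is unaffected by fruits serving as proofs of mining, which was the obstacle identified in~\cite{SZ}. The proof also applies if a payment of $C$ buys only one query, as in~\cite{SZ}, because the deviation in Claim~\ref{cl:exit} needs no more.
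\end{remark}

\begin{remark}\label{rem:partial}
Suppose that an honest party pays a further $C'$ per round for work that can be shared without revealing a key, so that $u_i=\max\{0,v_i-c_i-C-C'\}$. Then Claim~\ref{cl:saving} holds with $\sigma_s+nC'$ in place of $\sigma_s$. The same proof gives (b) with $nC'$ added to the right side, and with $C+C'$ in place of $C$ in the last term. The bound then concerns the work done by $\Oin$. The further work may still be shared.
\end{remark}

\section{$\single$ as an Equilibrium}\label{sec:converse}

We next show that no choice of puzzle can replace the withheld interest in a sound protocol. The only fairness property that we need is that the members' total income stays near its mean.

\begin{theorem}\label{th:pool}
Let $\Pi$ be a sound protocol in the model of Section~\ref{sec:model}. Suppose that, when nobody deviates, the parties' total income in a round is at most $\Ymax$. Let $d>0$ and $p$ be such that, in the honest execution, the score~\eqref{eq:score} satisfies $\Pr[|D_t|>d]\le p$ for every $t$. If
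\[
\gamma:=\frac{\lambda_M+3(1-\beta)d}{k}\le C,
\]
then $\single(d,\gamma)$ is an $\epsilon$-equilibrium of the game without a contract, where
\[
\epsilon=\frac{12\,p\,\Ymax}{(1-\beta)^2}.
\]
With probability at least $1-Np$, all parties mine and only the leader validates during the first $N$ rounds.
\end{theorem}

\begin{proof}
Let $r=k\gamma-(1-\beta^2)d$. Since $1-\beta^2\le2(1-\beta)$,
\begin{equation}\label{eq:rent}
r\ge\lambda_M+(1-\beta)d .
\end{equation}
Define the target utilities
\[
U_1^*=\frac{u_1+r}{1-\beta},\qquad U_i^*=\frac{u_i+C-\gamma}{1-\beta}\quad(i\in M).
\]
We show that no deviation exceeds the target, and that following $\single$ comes within $\epsilon$ of it.

\begin{claim}\label{cl:member}
A deviating member $P_i$ has utility at most $U_i^*$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:member}.}
The member receives no side payments, and it pays $\gamma$ in every round $t<\tau$. By (S1), its utility is at most $u_i/(1-\beta)+(C-\gamma)\E\sum_{t<\tau}\beta^t$. This is at most $U_i^*$ because $\gamma\le C$.\hfill$\dashv$

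\begin{claim}\label{cl:leader}
A deviating leader has utility at most $U_1^*$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:leader}.}
The members announce their true incomes. The leader receives $k\gamma$ exactly in the rounds $t<\tau$, and it burns $b_t$ in each of them. By (S2), its utility is at most $u_1/(1-\beta)+\E A$, where
\[
A=\sum_{t<\tau}\beta^t(v_M+k\gamma-b_t)-\sum_{t\le\tau}\beta^tY_t .
\]
We bound $A$ on every execution. By~\eqref{eq:score},
\[
\sum_{t\le\tau}\beta^t(Y_t-m_t)=\beta^\tau D_\tau+(1-\beta^2)\sum_{t<\tau}\beta^tD_t .
\]
If $\tau=\infty$, the score is bounded by $d$, and we read $\beta^\tau D_\tau$ as $0$. When we substitute $b_t=(1-\beta^2)(d-D_t)$, the terms $D_t$ with $t<\tau$ cancel:
\[
A=(v_M+r)\frac{1-\beta^\tau}{1-\beta}-\sum_{t\le\tau}\beta^tm_t-\beta^\tau D_\tau .
\]
We have $\sum_t\beta^tm_t=v_M/(1-\beta)$ and $m_t\le\mu_M$. Hence
\[
\sum_{t\le\tau}\beta^tm_t\ge\frac{v_M-\beta^{\tau+1}\mu_M}{1-\beta}.
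\]
For finite $\tau$, we also have $D_\tau\ge-d-\mu_M$, because $D_{\tau-1}\ge-d$ and $Y_\tau\ge0$. Therefore
\begin{align*}
A&\le\frac r{1-\beta}-\frac{\beta^\tau}{1-\beta}\Big(v_M+r-\beta\mu_M-(1-\beta)(d+\mu_M)\Big)\\
&=\frac r{1-\beta}-\frac{\beta^\tau}{1-\beta}\Big(r-\lambda_M-(1-\beta)d\Big).
\end{align*}
By~\eqref{eq:rent}, this is at most $r/(1-\beta)$.\hfill$\dashv$

\begin{claim}\label{cl:path}
If nobody deviates, then $\Pr[\tau\le t]\le(t+1)p$, and every $P_i$ has utility at least $U_i^*-\epsilon$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:path}.}
Consider a fictitious execution in which the pool is never dissolved and the leader is charged $b_t$ even when $b_t<0$. Its incomes are those of the honest execution. So $\E D_t=0$, and the utility of each $P_i$ is exactly $U_i^*$. The real execution agrees with it until the first round with $|D_t|>d$. The union bound gives $\Pr[\tau\le t]\le(t+1)p$.

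In both executions, the cash flow of a party in one round has absolute value at most $6\Ymax$. Indeed, its income is at most $\Ymax$, its oracle costs are at most $c_i+C\le v_i\le\Ymax$, and the fees are at most $kC\le v_M\le\Ymax$. Also $|D_t|\le\Ymax/(1-\beta)$ and $2(1-\beta)d\le k\gamma\le\Ymax$, so $|b_t|\le3\Ymax$. The utilities in the two executions thus differ by at most
\[
12\,\Ymax\sum_{t\ge0}\beta^t(t+1)p=\epsilon .
\]
\hfill$\dashv$

The three claims prove the theorem.
\end{proof}

Both targets are at least the utility $u_i/(1-\beta)$ of mining alone. We now evaluate $\epsilon$. We say that $\Pi$ has \emph{independent rewards of size $R$} if, in the honest execution, each $Y_t$ is a finite sum of random payments in $[0,R]$, and all payments of all rounds are mutually independent. The protocol $\lock$ has this property with $R=R_f$.

\begin{corollary}\label{cor:independent}
Let $\Pi$ be sound, with income bound $\Ymax$ and independent rewards of size $R$. If $\lambda_M<kC$, then Theorem~\ref{th:pool} applies with
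\[
p=2\exp\Big(-\frac{(kC-\lambda_M)^2}{35\,(1-\beta)R\,\mu_M}\Big).
\]
\end{corollary}

\begin{proof}
Let $g=kC-\lambda_M$ and $d=g/(4(1-\beta))$. Then $k\gamma=\lambda_M+3g/4<kC$. The score $D_t$ is a sum of independent centered terms of absolute value at most $R$. Since $\mathrm{Var}(Y_t)\le R\mu_M$, its variance is at most $\nu=R\mu_M/(1-\beta)$. As $g\le kC\le\mu_M$, we have $2\nu+2Rd/3\le13\nu/6$. The exponent in Bernstein's inequality (Appendix~\ref{app:bernstein}) is thus at least $6d^2/(13\nu)\ge g^2/(35(1-\beta)R\mu_M)$.
\end{proof}

At a fixed mean income, this bound improves exponentially in $1/R$. Paying many small rewards, as FruitChain does, makes it easier for the members to monitor their leader.

To compare the two theorems, consider $n$ equal parties. Suppose that $\beta$, $C$, the reward size, the income bound per party, and the values $q,c,\mu,v,\lambda$ of each party do not depend on $n$. We say that a protocol \emph{centralizes} if the following holds for every $\epsilon>0$, every $N$, and all sufficiently large $n$. There is an $\epsilon$-equilibrium, with or without a contract, in which with probability at least $1-\epsilon$ all parties mine at full capacity on valid instances during the first $N$ rounds, and only one of them validates.

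\begin{corollary}\label{cor:threshold}
In this setting, every sound protocol with independent rewards and $\lambda<C$ centralizes. The protocol $\lock$ does not centralize if $(1-4\Delta)\lambda>C$.
\end{corollary}

\begin{proof}
If $\lambda<C$, Corollary~\ref{cor:independent} gives $p=e^{-\Omega(n)}$, while $\Ymax=O(n)$. Theorem~\ref{th:pool} then gives the first statement, with error $e^{-\Omega(n)}$.

Now let $(1-4\Delta)\lambda>C$, that is, $\varphi\lambda-C>2\Delta\lambda$, and suppose that $\lock$ centralizes. The average delegation rate is then at least $(1-\epsilon)(1-1/n)$. Dividing Theorem~\ref{th:lock}(b) by $n$ gives
\[
(1-\epsilon)\Big(1-\frac1n\Big)(\varphi\lambda-C)\le2\Delta\lambda+\frac1N\Big(L(\lambda+C)+\frac C{1-\beta}+\epsilon\beta^{-N-L}\Big).
\]
Let $n\to\infty$, then $\epsilon\to0$, and then $N\to\infty$. We obtain $\varphi\lambda-C\le2\Delta\lambda$, a contradiction.
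\end{proof}

\section{Discussion}\label{sec:discussion}

In our model, fairness, low variance and 2-for-1 mining are compatible with independent validation. The price is a delay whose interest exceeds the cost that a pool would save. For example, suppose that every miner earns at least $1000$ times the cost of its node, and that the interest rate is $10\%$ per year, compounded continuously. A lock of eight days gives $\Delta\approx0.0022$. By Theorem~\ref{th:lock}(c), less than $0.9\%$ of the hashing power is then delegated in the long run, in every equilibrium. With a lock of three days, sufficiently many profitable miners of exactly that size can sustain a single pool. Since $\lambda_i$ is proportional to hashing power, smaller miners need a longer lock.

Theorem~\ref{th:lock} rests on three idealizations. First, the oracles require the key itself. Proofs of custody~\cite{Feist} and individual cryptography~\cite{DFL} aim at this property. Trusted hardware or cheap multiparty computation would undermine it, and validation work that is not tied to the key remains shareable (Remark~\ref{rem:partial}). Second, seizures can be neither censored nor front-run. This requires a working consensus layer and some way of hiding a seizure until it is final. The theorem does not cover a majority that already controls the ledger. Third, agreements are enforced only by future dealings and by collateral that forgoes interest. Courts, interest-bearing collateral and common ownership of hardware are outside the model.

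Theorem~\ref{th:pool} relies on one node serving many miners at no extra cost. It gives an approximate equilibrium against individual deviations, and we do not claim that it is coalition-safe in the sense of~\cite{EVP}.

Two questions remain open. One is to realize the keyed oracles for a concrete transaction system. The other is whether the residual $O(\Delta)$ share of delegation can be removed, so that mining alone becomes the only equilibrium outcome.

\appendix
\section{Bernstein's inequality}\label{app:bernstein}
We use the following form (see~\cite[Section 2.8]{BLM}). Let $X_1,\dots,X_J$ be independent random variables with mean zero, $|X_j|\le R$, and $\sum_j\mathrm{Var}(X_j)\le\nu$. Then, for every $d>0$,
\[
\Pr\Big[\Big|\sum_jX_j\Big|>d\Big]\le2\exp\Big(-\frac{d^2}{2\nu+2Rd/3}\Big).
\]

\end{document}
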